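# Monge maps for functional optimal transport without absolute continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional optimal transport (FOT) aligns two distributions of curves by learning a Hilbert–Schmidt operator together with a coupling. The coupling is allowed to be random because laws on function spaces are often too singular for Brenier's theorem. We prove that, for broad classes of sources, every optimal coupling is nevertheless a deterministic map, whatever the square-integrable target. The map is uniquely determined by the optimal operator. The theorem covers all centered infinite-dimensional log-concave laws, uniformly elliptic Itô processes with bounded coefficients, and random series with independent, possibly discrete, coefficients under a sharp summability condition. Absolute continuity is neither necessary nor sufficient: we construct a source equivalent to a Gaussian measure, and a target, for which no optimal coupling is a map. For random shifts of a template we find the exact threshold. We also show that the map is stable and can be estimated consistently, and we obtain Monge maps for the Gromov–Wasserstein problem in Hilbert spaces.

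**Keywords:** optimal transport, Monge map, functional data analysis, Hilbert–Schmidt operator, Gromov–Wasserstein problem

## 1. Introduction

Optimal transport compares two distributions by pairing their mass at the least cost. In applications such as domain adaptation, the useful output is a map that sends each new source observation to a target observation. For vector data, the theorem of Brenier (1991) supplies such a map when the source has a density. For curves and surfaces the corresponding regularity assumption is much more demanding.

Zhu, Guha, Do, Xu, Nguyen and Zhao (2021) identified this as the main obstacle to transporting functional data. Their response, functional optimal transport, learns a linear operator $T$ by minimizing
$$J(T)=W_2^2(T_\#\mu,\nu)+\eta\|T\|_{HS}^2,\qquad \eta>0. \tag{1}$$
Whatever $T$ cannot express is left to a random coupling. They note that this leaves nonlinear maps out of reach, and they expect that in infinite dimensions a deterministic optimal map will usually not exist.

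The goal of this paper is to show that problem (1) produces an exact nonlinear transport map by itself, and that infinite dimension is the reason.

The mechanism differs from Brenier's. An infinite-dimensional source has infinitely many principal component scores, and a square-integrable target can be substantially correlated with only finitely many of them. Suppose that the target curve retains some randomness given the source curve. That randomness can then be correlated with a nearly unused score, and the operator can be adjusted to exploit it. The gain is small, but we show that the loss is of smaller order. The argument uses no density and no differentiability of potentials.

The closest earlier results on maps for a learned cost concern absolutely continuous sources in Euclidean space (Dumont et al., 2025; Sebbouh et al., 2024), or pairs of Gaussian measures (Dandapanthula et al., 2025). To our knowledge, no such theorem was available for infinite-dimensional sources and arbitrary targets, even for Brownian motion.

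Our results have two limitations. They concern global optima, which an alternating algorithm need not find. Also, our general conditions are sufficient, and we prove exact characterizations only within two families.

The contributions are as follows.

- We give three conditions on the source, each of which makes every FOT coupling deterministic for every target and every $\eta$ (Theorem 1). They cover many standard models of functional data (Proposition 1).
- We show that the summability condition for independent scores is sharp, and that equivalence to a Gaussian measure does not suffice (Theorem 2).
- We prove that uniform random shifts of a template $f$ have this property if and only if $\sup_k|k\hat f(k)|=\infty$ (Theorem 3).
- We bound the error in the nonlinear map by the error in the operator, and give a consistent out-of-sample estimator (Theorems 4 and 5).

### 1.1 Organization

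Section 2 fixes notation. Section 3 states the existence theorem and its sharpness, and Section 4 treats stability and estimation. Section 5 gives examples. The proofs are collected in Section 6, and Section 7 discusses related work and open questions.

## 2. Preliminaries

### 2.1 Optimal transport

Let $\mu,\nu$ be Borel probability measures on real separable Hilbert spaces $H_1,H_2$, and write $X\sim\mu$, $Y\sim\nu$. Throughout we assume

**(A.1)** $\mathbb E\|X\|^2<\infty$ and $M:=\mathbb E\|Y\|^2<\infty$.

Let $\Pi(\mu,\nu)$ be the set of couplings, and let $\pi_x$ be the conditional law of $Y$ given $X=x$ under $\pi$. A coupling is *deterministic* if $\pi=(\mathrm{id},S)_\#\mu$ for a Borel map $S$. For a unit vector $v\in H_2$, we measure the splitting of mass at $x$ by
$$s_v(x)=\inf_{r\in\mathbb R}\int|\langle v,y\rangle-r|\,d\pi_x(y).$$
Then $\mathbb E s_v(X)^2\le M$. The coupling is deterministic exactly when $s_v=0$ almost everywhere for each $v$ in an orthonormal basis.

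For the fixed cost $\|x-y\|^2$, with $\nu$ of bounded support, the optimal coupling is deterministic if $\mu$ vanishes on Gaussian null sets (Ambrosio et al., 2005, Theorem 6.2.10). Some regularity is unavoidable. In Euclidean space, the conclusion holds for all targets only if $\mu$ charges no graph of a difference of convex functions, and in particular no hyperplane (Gigli, 2011).

### 2.2 Functional data analysis

Write $(x\otimes y)f=\langle x,f\rangle y$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\Sigma=\mathbb E[X\otimes X]$, and fix orthonormal eigenfunctions $U_j$. Then
$$X=\sum_j\sqrt{\lambda_j}\,\xi_jU_j,\qquad \xi_j=\lambda_j^{-1/2}\langle X,U_j\rangle,\qquad \mathbb E[\xi_i\xi_j]=\delta_{ij}.$$
We call the $\xi_j$ the *scores*. For centered $X$ they are the standardized principal component scores. For every square-integrable Hilbert-valued $F$, Bessel's inequality gives
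$$\sum_j\|\mathbb E[\xi_jF]\|^2\le\mathbb E\|F\|^2. \tag{2}$$

With $\xi_j^*$ an independent copy of $\xi_j$, define the *innovation* and the *spread* of a score by
$$e_j=\xi_j-\mathbb E[\xi_j\mid\xi_1,\dots,\xi_{j-1}],\qquad \beta_j=\sup_{t>0}\;t\,\mathbb P(|\xi_j-\xi_j^*|\ge t)^{3/2}.$$

## 3. Functional optimal transport: existence of Monge maps

Problem (1) is the joint minimization of
$$J(T,\pi)=\int\|Tx-y\|^2\,d\pi(x,y)+\eta\|T\|_{HS}^2$$
over Hilbert–Schmidt operators $T:H_1\to H_2$ and $\pi\in\Pi(\mu,\nu)$. We call a minimizing pair a *solution* and write $J^*$ for the minimum. Put
$$a_j=\frac{\lambda_j}{\lambda_j+\eta},\qquad c_j=c_j(\pi)=\mathbb E_\pi[\xi_jY],\qquad Q(\pi)=\sum_ja_j\|c_j\|^2. \tag{3}$$

**Lemma 1.** *Solutions exist. A pair $(T,\pi)$ is a solution if and only if $\pi$ maximizes $Q$ and $T=\mathbb E_\pi[X\otimes Y](\Sigma+\eta I)^{-1}$.*

The operator need not be unique. If $\mu=\nu$ is uniform on $\{U_1,-U_1\}$, both operators $\pm U_1\otimes U_1/(1+\eta)$ minimize (1). The strict convexity and uniqueness asserted by Zhu et al. (2021) therefore fail in general. Their argument identifies the pushforward by an average of operators with the average of the pushforwards. We use neither assertion.

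Call $\mu$ a **Monge source** if the coupling in every solution is deterministic, for every $H_2$, every square-integrable $\nu$ and every $\eta>0$. We consider three alternative conditions, each of which requires $\Sigma$ to have infinite rank.

**(B.1)** *Persistent innovations.* For every Borel set $A$ with $\mu(A)>0$, we have $\limsup_j\mathbb E[\mathbf 1_A(X)|e_j|]>0$.

**(B.2)** *Small balls.* For some $\alpha>1$ and $c>0$, we have $\lambda_j=O(j^{-\alpha})$ and, along a sequence $r\to0$,
$$\sup_x\mathbb P(\|X-x\|\le r)\le\exp\big(-c\,r^{-2/(\alpha-1)}\big).$$

**(B.3)** *Independent scores.* The scores are independent and $\sum_j\beta_j=\infty$.

**Theorem 1.** *Each of (B.1), (B.2) and (B.3) implies that $\mu$ is a Monge source. For a Monge source, any target $\nu$ and any minimizer $T$ of (1), the following hold.*

*(i) Exactly one coupling forms a solution with $T$, and it is induced by a map $S_T$. In particular, $(S_T)_\#\mu=\nu$.*

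*(ii) The quadratic transport problem from $T_\#\mu$ to $\nu$ has a unique optimal coupling. It is induced by a map $\Psi_T$, and $S_T=\Psi_T\circ T$ almost everywhere.*

All three cases rest on one inequality. A pair $(X,X')$ is *exchangeable* if it has the same law as $(X',X)$. We write $\xi_j'$ for the scores of $X'$ and $g(x)=\int y\,d\pi_x(y)$.

**Lemma 2 (exchange inequality).** *Suppose that $Q(\pi)\ge\max Q-\delta$. Let $(X,X')$ be exchangeable with marginals $\mu$, and set*
$$\mathcal L=\sum_ja_j\big\langle c_j,\ \mathbb E[(\xi_j-\xi_j')(g(X)-g(X'))]\big\rangle .$$
*For all unit vectors $v\in H_2$ and $b\in\ell^2$,*
$$\Big(\mathbb E\Big[s_v(X)\Big|\sum_jb_j\sqrt{a_j}\,(\xi_j-\xi_j')\Big|\Big]\Big)^2\le 8\mathcal L+24\delta. \tag{4}$$

The same inequality applies to the Gromov–Wasserstein (GW) problem, which minimizes $\iint(k(x,x')-k(y,y'))^2\,d\pi\,d\pi$ over $\Pi(\mu,\nu)$.

**Corollary 1.**

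*(i) If $\mu$ satisfies one of (B.1)–(B.3), every optimal GW coupling for $k(x,x')=\langle x,x'\rangle$ is deterministic.*

*(ii) If $\nu$ also satisfies one of these conditions, every map $S_T$ is invertible modulo null sets.*

*(iii) Let $\mu$ be centered, with independent scores and $\sup_j\mathbb E\xi_j^4<\infty$. If $\mathbb E\|Y\|^4<\infty$, every optimal GW coupling for $k(x,x')=\|x-x'\|^2$ is deterministic.*

**Sharpness.** The next result shows that no summable decreasing rate for $\beta_j$ can replace (B.3). It also shows that the classical regularity hypothesis does not give a map in FOT.

**Theorem 2.** *Let $H_1,H_2$ be infinite dimensional. Let $(\lambda_j)$ and $(\sigma_j)$ be positive nonincreasing sequences with $\sum_j\lambda_j<\infty$ and $\sum_j\sigma_j\le1/400$. There are a centered source $\mu$ and a target $\nu$ such that:*

*(i) $\mu$ has eigenvalues $\lambda_j$ and independent scores with $\beta_j\ge\sigma_j/5$;*

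*(ii) $\mu$ is equivalent to a nondegenerate Gaussian measure;*

*(iii) for every $\eta>0$, no solution has a deterministic coupling.*

For pure phase variation there is an exact answer.

**Theorem 3.** *Let $f\in H_1=L^2(\mathbb R/2\pi\mathbb Z)$, and let $\mu$ be the law of $f(\cdot-\theta)$ with $\theta$ uniform. Then $\mu$ is a Monge source if and only if*
$$\sup_k|k\hat f(k)|=\infty .$$

Templates of bounded variation thus always admit a target that forces splitting. For a Weierstrass template $\sum_l2^{-\kappa l}\cos(2^lt)$ with $0<\kappa<1$, every optimal coupling is a function of the single phase $\theta$, even when the target is Brownian motion.

## 4. Stability and estimation of the map

### 4.1 The operator controls the map

By Theorem 1, the linear operator determines the nonlinear map. For independent scores this is quantitative, uniformly over targets with a given second moment.

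**Theorem 4.** *Suppose that the scores are infinitely many, centered and independent, with $\mathbb E|\xi_j|\ge c_0>0$. Let $T$ minimize (1), and let $\pi'\in\Pi(\mu,\nu)$ satisfy $J(T,\pi')\le J^*+\epsilon$. Then for every $m\ge1$,*
$$\sup_{\|v\|=1}\mathbb E_{\pi'}|\langle v,Y-S_T(X)\rangle|\le\frac{10}{c_0}\left(\sqrt{\frac Mm}+\sqrt{\frac{\epsilon}{a_m}}\right).$$
*If $\pi'$ minimizes $J(T',\cdot)$ for some operator $T'$, one may take $\epsilon=4\|T-T'\|_{op}(M\,\mathbb E\|X\|^2)^{1/2}$.*

For example, when $\lambda_j\gtrsim j^{-\alpha}$, optimizing over $m$ gives the Hölder bound $O(\epsilon^{1/(2\alpha+2)})$ as $\epsilon\to0$.

### 4.2 Consistency

Let $\hat\mu_n,\hat\nu_n$ be the empirical measures of i.i.d. samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$. Fix orthonormal bases of $H_1$ and $H_2$, and let $B_K$ be the operators involving only the first $K$ elements of each. Let $K_n\to\infty$. Consider any estimates $\hat T_n$ and $\hat\pi_n\in\Pi(\hat\mu_n,\hat\nu_n)$ such that, almost surely,
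$$J(\hat T_n,\hat\pi_n)\le\inf\{J(T,\pi):T\in B_{K_n},\ \pi\in\Pi(\hat\mu_n,\hat\nu_n)\}+o(1). \tag{5}$$
This includes the M-estimator of Zhu et al., also with an entropic penalty of weight $o(1/\log n)$.

To transport a new curve, choose $k_n\to\infty$ with $k_n/n\to0$. Let $q_n(x)$ be the nearest of $X_1,\dots,X_{k_n}$ to $x$, with ties broken by index. Define
$$\hat S_n(x)=\mathbb E_{\hat\pi_n}[\,Y\mid q_n(X)=q_n(x)\,].$$

**Theorem 5.** *Let $\mu$ be a Monge source. Almost surely, every subsequence has a further subsequence along which, for some minimizer $T$ of (1),*
$$\|\hat T_n-T\|_{HS}\to0\qquad\text{and}\qquad\int\min\{1,\|\hat S_n-S_T\|\}\,d\mu\to0 .$$

Subsequences are needed only because $T$ may not be unique.

## 5. Examples

**Proposition 1.** *The following laws are Monge sources.*

*(i) Every centered log-concave law that is not supported on a finite-dimensional subspace. It satisfies (B.1).*

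*(ii) The law in $L^2[0,1]$ of $X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s$, where $\mathbb EX_0^2<\infty$, the coefficients are progressively measurable, and $|b|$, $|\sigma|$ and $1/|\sigma|$ are bounded. It satisfies (B.2).*

*(iii) Every law with independent scores whose interquartile ranges have infinite sum, or with infinitely many nondegenerate i.i.d. scores. It satisfies (B.3).*

*Moreover, a centered law with independent two-valued scores is a Monge source if and only if it has no atoms.*

Consider the series $X=\sum_j\pm\sqrt{\lambda_j}U_j$ with independent fair signs. Its law lives on two hyperplanes, and Brenier's conclusion fails for it. Indeed, moving half of the mass at each point of $\{\xi_1=1\}$ by $U_1$ is cyclically monotone, hence optimal for the fixed quadratic cost. Yet every FOT coupling from this source is a map. By Corollary 1, every FOT coupling from it to Wiener measure is a bijection modulo null sets.

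## 6. Proofs

**Notations.** We abbreviate $g=g(X)$, $g'=g(X')$ and $s=s_v(X)$, and write $\|\cdot\|_2$ for the $L^2$ norm. Exchangeability gives
$$\mathbb E[(\xi_j-\xi_j')(g-g')]=2\,\mathbb E[(\xi_j-\xi_j')g]=2\,\mathbb E[\xi_j(g-g')]. \tag{6}$$
We also use the standard consequence of the data processing inequality
$$P(F)\log\frac1{P_0(F)}\le \mathrm{KL}(P\,\|\,P_0)+\log2, \tag{7}$$
valid for probability measures $P,P_0$ and any event $F$.

### Reduction and the exchange inequality

**Proof of Lemma 1.** Let $\Gamma_\pi=\mathbb E_\pi[X\otimes Y]$ and $R=(\Sigma+\eta I)^{1/2}$. Completing the square gives
$$J(T,\pi)=M-\|\Gamma_\pi R^{-1}\|_{HS}^2+\|TR-\Gamma_\pi R^{-1}\|_{HS}^2. \tag{8}$$
We have $\Gamma_\pi U_j=\sqrt{\lambda_j}c_j$, and $\Gamma_\pi$ vanishes on $\ker\Sigma$. Hence $\|\Gamma_\pi R^{-1}\|_{HS}^2=Q(\pi)$, which proves the characterization.

The set $\Pi(\mu,\nu)$ is weakly compact and has constant second moment, so it is $W_2$-compact. By Cauchy–Schwarz, $\pi\mapsto\Gamma_\pi$ is continuous from $W_2$ to the Hilbert–Schmidt norm. Thus $Q$ attains its maximum. ∎

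**Proof of Lemma 2.** Given $(X,X')$, draw $Y\sim\pi_X$ and $Y'\sim\pi_{X'}$ independently. The pairs $(X,Y)$ and $(X',Y')$ are exchangeable, and each has law $\pi$.

Let $F$ be an event that is invariant under exchanging the two pairs. Define a new pair to be $(X,Y')$ on $F$ and $(X,Y)$ off $F$. By exchangeability its law lies in $\Pi(\mu,\nu)$, and its coefficients are $c_j-d_j(F)$, where
$$d_j(F)=\tfrac12\,\mathbb E[\mathbf 1_F(\xi_j-\xi_j')(Y-Y')].$$
Its value of $Q$ is at most $Q(\pi)+\delta$, so
$$\sum_ja_j\|d_j(F)\|^2\le2\sum_ja_j\langle c_j,d_j(F)\rangle+\delta. \tag{9}$$

Put $Z=\sum_jb_j\sqrt{a_j}(\xi_j-\xi_j')$ and $G=Z\,\langle v,Y-Y'\rangle$. The three events $F_\pm=\{\pm G>0\}$ and $\{G=0\}$ are invariant and partition the probability space. Adding (9) over them gives
$$\sum_\pm\sum_ja_j\|d_j(F_\pm)\|^2\le\mathcal L+3\delta .$$
By Cauchy–Schwarz,
$$\tfrac12\mathbb E[\mathbf 1_{F_\pm}|G|]=\Big|\sum_jb_j\sqrt{a_j}\langle v,d_j(F_\pm)\rangle\Big|\le\Big(\sum_ja_j\|d_j(F_\pm)\|^2\Big)^{1/2}.$$
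Therefore $(\mathbb E|G|)^2\le8(\mathcal L+3\delta)$. Finally, $\mathbb E[\,|\langle v,Y-Y'\rangle|\mid X,X',Y']\ge s_v(X)$, so $\mathbb E|G|\ge\mathbb E[s|Z|]$. ∎

### Existence and uniqueness of the map

**Proof of Theorem 1.** Let $\pi$ maximize $Q$, and fix a unit vector $v$ and $\epsilon>0$. Under each condition we show that $A=\{x:s_v(x)\ge\epsilon\}$ is $\mu$-null. We apply Lemma 2 with $\delta=0$.

*Case (B.1).* Let $X'$ be a conditionally independent copy of $X$ given $\xi_1,\dots,\xi_{m-1}$. The terms of $\mathcal L$ with $j<m$ vanish. Since $\|g-\mathbb E[g'\mid X]\|_2\le\sqrt M$, equations (6) and (2) give
$$\mathcal L\le2a_m\sqrt M\Big(\sum_{j\ge m}\|c_j\|^2\Big)^{1/2}.$$
Take $b$ to be the $m$-th coordinate vector. By Jensen's inequality, $\mathbb E[\,|\xi_m-\xi_m'|\mid X]\ge|e_m|$. After dividing by $a_m$, inequality (4) becomes
$$\big(\mathbb E[s|e_m|]\big)^2\le16\sqrt M\Big(\sum_{j\ge m}\|c_j\|^2\Big)^{1/2}.$$
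The right side tends to zero by (2). Thus $\mathbb E[\mathbf 1_A|e_m|]\to0$, and (B.1) gives $\mu(A)=0$.

*Case (B.2).* We show that a noisy observation carrying $O(m)$ nats would locate the curves in $A$ more accurately than the small-ball bound allows.

*Step 1.* Let $\varepsilon_j$ be independent standard normal variables, independent of $X$, and put
$$Z_j=\xi_j+(j/m)^\alpha\varepsilon_j,\qquad j\le m.$$
Let $X'$ be a conditionally independent copy of $X$ given $Z=(Z_j)_{j\le m}$. For $u\in\ell^2$, the conditional mean predicts $\sum_ju_j\xi_j$ at least as well as $\sum_{j\le m}u_jZ_j$ does. Hence
$$\mathbb E\Big(\sum_ju_j(\xi_j-\xi_j')\Big)^2\le2\sum_ju_j^2\min\{1,(j/m)^{2\alpha}\}. \tag{10}$$
In particular $\mathbb E\|X-X'\|^2\to0$ as $m\to\infty$. Approximating $g$ in $L^2(\mu)$ by bounded Lipschitz maps then shows that $\|g-g'\|_2\to0$.

*Step 2.* We have $a_j\min\{1,(j/m)^\alpha\}=O(m^{-\alpha})$ uniformly in $j$. Applying (10) in each coordinate of $H_2$ gives
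$$\mathcal L\le\Big\|\sum_ja_j(\xi_j-\xi_j')c_j\Big\|_2\,\|g-g'\|_2=o(m^{-\alpha}).$$
Since $\lambda_j/a_j$ is bounded, (4) yields
$$\sup_{b\in H_1,\ \|b\|\le1}\mathbb E[\mathbf 1_A(X)|\langle b,X-X'\rangle|]=o(m^{-\alpha/2}). \tag{11}$$

Fix an integer $N$, and let $P$ be the projection onto $U_1,\dots,U_{Nm}$. Averaging (11) over a standard Gaussian vector $b$ in the range of $P$ gives
$$\mathbb E[\mathbf 1_A(X)\|P(X-X')\|]=\sqrt{Nm}\;o(m^{-\alpha/2}).$$
Also $\mathbb E\|(I-P)(X-X')\|\le(2\sum_{j>Nm}\lambda_j)^{1/2}=O((Nm)^{(1-\alpha)/2})$. As $N$ is arbitrary,
$$\mathbb E[\mathbf 1_A(X)\|X-X'\|]=o(m^{(1-\alpha)/2}). \tag{12}$$

*Step 3.* Data processing and the Gaussian maximum entropy bound control the mutual information:
$$I(X;X')\le I(X;Z)\le\tfrac12\sum_{j\le m}\log\big(1+(m/j)^{2\alpha}\big)\le(\alpha+1)m.$$
Fix $\tau>0$. For $r$ in the sequence of (B.2), take $m=\lceil\tau r^{-2/(\alpha-1)}\rceil$. By (12) and Markov's inequality, the event $\{\|X-X'\|\le r\}$ has probability at least $\mu(A)-o(1)$. Under $\mu\otimes\mu$ it has probability at most $\exp(-cr^{-2/(\alpha-1)})$. Applying (7) and letting $r\to0$ gives $c\,\mu(A)\le(\alpha+1)\tau$. Hence $\mu(A)=0$.

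*Case (B.3).* For each $j$ with $\beta_j>0$, choose $t_j$ attaining at least half of the supremum that defines $\beta_j$. Form $X'$ from $X$ by replacing $\xi_j$ with an independent copy $\xi_j^*$, accepting the replacement with probability $\min\{1,t_j/|\xi_j-\xi_j^*|\}$. This pair is exchangeable. Put
$$u_j=\mathbb E[\xi_j-\xi_j'\mid X],\qquad \ell_j=\mathbb E[\,|\xi_j-\xi_j'|\mid X],\qquad n_j=\|\ell_j\|_2\le\sqrt2 .$$
Both $u_j$ and $\ell_j$ are functions of $\xi_j$ alone, with $\mathbb Eu_j=0$ and $|u_j|\le\ell_j\le t_j$. By (4) and (6),
$$(\mathbb E[s\ell_j])^2\le16\,\|c_j\|\,\|\mathbb E[u_jg]\| .$$

By independence, $(u_j/n_j)_j$ and $((\ell_j-\mathbb E\ell_j)/n_j)_j$ are orthogonal sequences with norms at most one. So the numbers
$$x_j=\|\mathbb E[u_jg]\|/n_j,\qquad y_j=|\mathrm{Cov}(s,\ell_j)|/n_j$$
are square summable. From $\mathbb Es\,\mathbb E\ell_j\le\mathbb E[s\ell_j]+n_jy_j$ we obtain
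$$(\mathbb Es)^2\sum_j\frac{(\mathbb E\ell_j)^2}{n_j}\le\sum_j\big(32\|c_j\|x_j+2n_jy_j^2\big)<\infty .$$
On the other hand, $n_j^2\le t_j\mathbb E\ell_j$ and $\mathbb E\ell_j\ge t_j\mathbb P(|\xi_j-\xi_j^*|\ge t_j)$. Together these give $(\mathbb E\ell_j)^2/n_j\ge\beta_j/2$. The series on the left therefore diverges, so $\mathbb Es=0$.

*Parts (i) and (ii).* The couplings that form a solution with $T$ make up a nonempty convex set, and all of them are deterministic. The average of two distinct deterministic couplings is not deterministic, which proves (i).

Now let $\gamma$ be an optimal coupling of $T_\#\mu$ and $\nu$. Then $\mu(dx)\gamma_{Tx}(dy)$ forms a solution with $T$, so $\gamma_{Tx}=\delta_{S_T(x)}$ for almost every $x$. Thus $\gamma$ is deterministic and equals $(T,S_T)_\#\mu$. ∎

**Proof of Corollary 1.** (i) Up to a constant, the GW objective is $-2\sum_j\lambda_j\|c_j\|^2$. The preceding proofs use only that the weights $a_j$ are nonincreasing and comparable to $\lambda_j$, so they apply with $a_j=\lambda_j$.

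(ii) We have $Q(\pi)=\|\mathbb E[Y\otimes R^{-1}X]\|_{HS}^2$. Apply (i) with source $\nu$ and target the law of $R^{-1}X$. It shows that $X$ is a function of $Y$.

(iii) By translation invariance we may center $\nu$. Expanding the objective shows that an optimal $\pi$ maximizes
$$\sum_j\lambda_j\big(2\|c_j\|^2+\mathbb E[\xi_j^2\|Y\|^2]\big).$$
Form $X'$ by resampling only $\xi_j$, and repeat the proof of Lemma 2. Only the $j$-th term changes, and (9) becomes
$$2\|d_j(F)\|^2\le4\langle c_j,d_j(F)\rangle+\tfrac12\mathbb E\big[\mathbf 1_F(\xi_j^2-\xi_j'^2)(\|Y\|^2-\|Y'\|^2)\big].$$
Adding over the three events and using Jensen's inequality gives
$$(\mathbb E[s|\xi_j|])^2\le16\|c_j\|^2+4\,\mathbb E[(\xi_j^2-1)\|Y\|^2].$$
The right side and $\mathrm{Cov}(s,|\xi_j|)$ both tend to zero by Bessel's inequality. Since $\mathbb E|\xi_j|\ge(\mathbb E\xi_j^4)^{-1/2}$ is bounded below, $\mathbb Es=0$. ∎

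### Sharpness

**Proof of Theorem 2.** Each score will be a narrow Gaussian with rare outliers. The target will contain a magnified copy of each score and one extra random sign.

*Step 1: construction.* Let $(U_j)_{j\ge1}$ be an orthonormal basis of $H_1$, and let $(V_j)_{j\ge0}$ be orthonormal in $H_2$. Let $\mu$ have independent scores with laws
$$(1-p_j)N(0,\sigma_j^2)+p_jN(0,\tau_j^2),$$
where $\tau_j$ makes the variance one. Let $(\zeta_j)$ be a copy of this sequence, and let $w$ be a fair sign independent of it. With $\psi_j(t)=\max\{-R_j,\min\{t,R_j\}\}$, set
$$u_j=\frac{\psi_j(\zeta_j)}{\sigma_j},\qquad \rho_j^2=\sigma_j\exp\Big(20\sum_{i\ge j}\sigma_i\Big),\qquad Y=\rho_1wV_0+\sum_{j\ge1}\rho_j(\zeta_j+u_j)V_j .$$
Write $Y_{<j}$ for the projection of $Y$ onto $V_0,\dots,V_{j-1}$, and put $q_j=2\,\mathbb P(|\zeta_j|>R_j)$.

We choose the parameters in order of $j$, first $R_j$ large and then $p_j$ small, so that

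- $p_j\le10^{-j}$ and $p_jR_j^4\le\sigma_j^4$;
- $2\sqrt2\,q_j^{1/4}\le\sigma_j$;
- $\mathbb E[\mathbf 1_F\|Y_{<j}\|^2]\le\sigma_j^2/8$ for every event $F$ of probability at most $q_j$.

The last requirement can be met because the law of $Y_{<j}$ is already fixed. The first gives $\mathbb Eu_j^4\le4$ and $\mathbb Eu_j^2\le2$, so $Y$ is square integrable.

Taking $t=\sigma_j$ in the definition of $\beta_j$ proves (i). Since $\sum_jp_j<\infty$, almost surely only finitely many scores come from the second component. So $\mu$ is a countable mixture of Gaussian measures, each equivalent to the one with eigenvalues $\lambda_j\sigma_j^2$ and eigenfunctions $U_j$. This proves (ii).

*Step 2: reduction to one score.* Fix $j$, and write $\sigma=\sigma_j$ and $r_0=\mathbb E[u_j\zeta_j]$. Let $\xi$ have the law of $\zeta_j$ and be coupled arbitrarily with $(w,\zeta_1,\zeta_2,\dots)$. Put $\gamma=\mathbb E[\xi\zeta_j]$ and $z=\sqrt{1-\gamma^2}$. We claim that
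$$\|\mathbb E[\xi Y]\|^2\le\rho_j^2\big[(1+r_0)^2-\sigma z^2/2\big]. \tag{13}$$

The choice $\xi=\zeta_j$ attains $\rho_j^2(1+r_0)^2$, and it can be made for all $j$ at once. So (13) forces every maximizer of $Q$ to have $\xi_j=\pm\zeta_j$, with nonrandom signs. Then $w$ is independent of $X$, which proves (iii).

To prove (13), we may assume $\gamma\ge0$ by symmetry. Put
$$d=\xi-\zeta_j,\qquad \bar d=\psi_j(\xi)-\psi_j(\zeta_j),\qquad y=\|\bar d\|_2 .$$
Then $\|d\|_2^2=2(1-\gamma)\le2z^2$. Also $|d-\bar d|\le|d|\mathbf 1_F$, where $F=\{\max(|\xi|,|\zeta_j|)>R_j\}$ has probability at most $q_j$.

*Step 3: coordinate $j$.* Let $H$ be a primitive of $\psi_j$. As $\psi_j$ is nondecreasing and $1$-Lipschitz,
$$H(t')-H(t)-\psi_j(t)(t'-t)\ge\tfrac12(\psi_j(t')-\psi_j(t))^2 .$$
Take $t'=\xi$ and $t=\zeta_j$, and use $\mathbb EH(\xi)=\mathbb EH(\zeta_j)$. This shows that $r=\mathbb E[u_j\xi]$ satisfies $r_0-r\ge y^2/(2\sigma)$. The same argument with $-\xi$ gives $r\ge-r_0$.

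Considering the two signs of $r$ separately, we get $2(r_0-\gamma r)\ge r_0-r$. Therefore $(1+r_0)^2-(\gamma+r)^2\ge z^2+r_0-r$, and
$$\langle V_j,\mathbb E[\xi Y]\rangle^2\le\rho_j^2\Big[(1+r_0)^2-z^2-\frac{y^2}{2\sigma}\Big]. \tag{14}$$

*Step 4: later coordinates.* Bessel's inequality gives $\sum_{i>j}(\mathbb E[\xi\zeta_i])^2\le z^2$. For a unit sequence $(b_i)$, the sum $W=\sum_{i>j}b_iu_i$ of independent centered terms satisfies $\|W\|_2\le\sqrt2$ and $\mathbb EW^4\le16$. By Hölder's inequality,
$$|\mathbb E[\xi W]|=|\mathbb E[dW]|\le\sqrt2\,y+2q_j^{1/4}\|d\|_2\le\sqrt2\,y+\sigma z .$$
Hence
$$\sum_{i>j}\langle V_i,\mathbb E[\xi Y]\rangle^2\le\rho_{j+1}^2\big((1+\sigma)z+\sqrt2\,y\big)^2 .$$
By Young's inequality, the last square is at most
$$(1+16\sigma)(1+\sigma)^2z^2+\Big(2+\frac1{8\sigma}\Big)y^2\le e^{18\sigma}z^2+\frac{y^2}{4\sigma}.$$
Since $\rho_{j+1}^2\le e^{-20\sigma}\rho_j^2$ and $e^{-2\sigma}\le1-\sigma$, we obtain
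$$\sum_{i>j}\langle V_i,\mathbb E[\xi Y]\rangle^2\le\rho_j^2\Big[(1-\sigma)z^2+\frac{y^2}{4\sigma}\Big]. \tag{15}$$

*Step 5: earlier coordinates.* The vector $Y_{<j}$ is centered and independent of $\zeta_j$. Its covariance has operator norm at most $6\rho_1^2\le1/60$. Splitting $d=\bar d+(d-\bar d)$ and using $\rho_j^2\ge\sigma$ gives
$$\|\mathbb E[\xi Y_{<j}]\|^2\le\frac{y^2}{30}+2\,\mathbb E[\mathbf 1_F\|Y_{<j}\|^2]\,\|d\|_2^2\le\rho_j^2\Big[\frac{y^2}{30\sigma}+\frac{\sigma z^2}2\Big]. \tag{16}$$
Adding (14), (15) and (16) proves (13). ∎

**Proof of Theorem 3.** We use normalized Lebesgue measure and the trigonometric eigenbasis. Each score has a frequency $k_j\ge0$ and eigenvalue $\lambda_j=|\hat f(k_j)|^2$. It equals $\sqrt2\cos(k_j\theta-\phi_j)$ for some phase $\phi_j$ if $k_j\ge1$, and it is constant if $k_j=0$.

*Sufficiency.* Let $\pi$ maximize $Q$. Obtain $X'$ by shifting $X$ by $\pm h$, with an independent fair sign. Then $\mathbb E[\xi_j'\mid X]=\cos(k_jh)\xi_j$, so (6) gives
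$$\mathcal L=4\sum_j\gamma_j(h)\|c_j\|^2,\qquad \gamma_j(h)=a_j\sin^2(k_jh/2).$$
Let $\gamma(h)=\max_j\gamma_j(h)$, attained at $j(h)$. The hypothesis gives $\gamma(h)/h^2\to\infty$ as $h\to0$. So $\gamma_j(h)/\gamma(h)\to0$ for each fixed $j$. It follows that $k_{j(h)}\to\infty$ and, by dominated convergence, that $\mathcal L=o(\gamma(h))$.

For $j=j(h)$ we have
$$\sqrt{a_j}\,|\xi_j-\xi_j'|=\sqrt{8\gamma(h)}\;|\sin(k_j\theta\pm k_jh/2-\phi_j)| .$$
Use $|\sin|\ge\sin^2$ and the Riemann–Lebesgue lemma. With $b$ the $j$-th coordinate vector, the left side of (4) is at least $2\gamma(h)(\mathbb Es+o(1))^2$. Hence $\mathbb Es=0$.

*Necessity.* Assume $\sup_k|k\hat f(k)|<\infty$. If $f$ is constant, $\mu$ is a point mass and is not a Monge source. Otherwise, let $k_0$ be the greatest common divisor of the frequencies of $f$, and regard $\theta$ modulo $2\pi/k_0$.

Choose $m$ such that $k_1,\dots,k_m$ have greatest common divisor $k_0$ and $a_m>a_{m+1}$, where $a_{m+1}=0$ if the rank is $m$. Then $\Phi(\theta)=(\xi_1,\dots,\xi_m)$ is an injective immersion of the circle, so its inverse is Lipschitz. Take as target the law on $\mathbb R^{m+1}$ of $Y=(\zeta,\tau w)$. Here $\zeta$ is distributed as $\Phi(\theta)$, $w$ is an independent fair sign, and $\tau>0$ is small.

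Fix any coupling. Put $r_j=\|\mathbb E[\xi_j\zeta]\|^2$ and $D=\sum_{j\le m}(1-r_j)$. Bessel's inequality gives $r_j\le1$ and $\sum_jr_j\le m$, whence
$$Q\le\sum_{j\le m}a_j-(a_m-a_{m+1})D+\frac{\tau^2}\eta\|\mathbb E[wX]\|^2. \tag{17}$$
Moreover, $D$ is the mean squared error of the best linear predictor of $\Phi(\theta)$ from $\zeta$.

Given $\zeta$, draw $\theta_+$ and $\theta_-$ from the conditional laws of $\theta$ given $(\zeta,w=1)$ and $(\zeta,w=-1)$. Since $w$ is independent of $\zeta$, we have $\mathbb E\|\Phi(\theta_+)-\Phi(\theta_-)\|^2\le4D$. Each of $\theta_\pm$ has density at most $2$.

For a unit vector $b\in H_1$, the function $\varphi(t)=\langle b,f(\cdot-t)\rangle$ is absolutely continuous with $\|\varphi'\|_2\le\sup_k|k\hat f(k)|$. Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator, which is bounded on $L^2$. Then
$$|\mathbb E[w\varphi(\theta)]|=\tfrac12|\mathbb E[\varphi(\theta_+)-\varphi(\theta_-)]|\le\tfrac12\mathbb E\big[\mathrm{dist}(\theta_+,\theta_-)\,\mathcal M\varphi'(\theta_+)\big]\le C\sqrt D,$$
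where $C$ depends only on $f$ and $m$. Thus $\|\mathbb E[wX]\|^2\le C^2D$.

Choose $\tau$ with $\tau^2C^2<\eta(a_m-a_{m+1})$. The value $\sum_{j\le m}a_j$ is attained by $\zeta=\Phi(\theta)$, so (17) forces $D=0$ at every maximizer. Then $X$ is a function of $\zeta$ and is independent of $w$. No optimal coupling is deterministic. ∎

### Stability and consistency

**Proof of Theorem 4.** Let $\pi_T$ form a solution with $T$, and apply Lemma 2 to $\pi=(\pi_T+\pi')/2$. By (8) we may take $\delta=\epsilon/2$. Resampling only $\xi_j$ gives $\mathcal L=2a_j\|c_j\|^2$, so
$$\mathbb E[s|\xi_j|]\le4\|c_j\|+\sqrt{12\epsilon/a_j}.$$
Both $\sum_j\|c_j\|^2$ and $\sum_j\mathrm{Cov}(s,|\xi_j|)^2$ are at most $M$. Averaging over $j\le m$ gives
$$c_0\,\mathbb Es\le5\sqrt{M/m}+\sqrt{12\epsilon/a_m}.$$
The case $\epsilon=0$, $m\to\infty$ shows that $\pi_T$ is unique and deterministic, so $S_T$ is defined. The triangle inequality then gives $s_v(x)\ge\frac12\int|\langle v,y-S_T(x)\rangle|\,d\pi'_x(y)$, and the first claim follows.

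If $\pi'$ is optimal for $T'$, then
$$J(T,\pi')-J^*=2(\mathbb E_{\pi_T}-\mathbb E_{\pi'})\langle TX,Y\rangle\le2(\mathbb E_{\pi_T}-\mathbb E_{\pi'})\langle(T-T')X,Y\rangle .$$
Cauchy–Schwarz proves the second claim. ∎

**Proof of Theorem 5.** *Step 1: an almost sure event.* Almost surely, $\hat\mu_n\to\mu$ and $\hat\nu_n\to\nu$ in $W_2$. The sample is then dense in the support of $\mu$. Comparing with the distance to a fixed initial segment of the sample shows that
$$\int\min\{1,\|x-q_n(x)\|\}\,d(\mu+\hat\mu_n)\to0. \tag{18}$$

Let $\Delta_n=\sum_A|\mu(A)-\hat\mu_n(A)|$, where the sum is over the cells of $q_n$. Condition on the first $k_n$ curves, and apply Hoeffding's inequality to each union of cells. This gives
$$\mathbb P(\Delta_n>2t+2k_n/n)\le2^{k_n}e^{-2(n-k_n)t^2},$$
so $\Delta_n\to0$ almost surely. Fix an outcome on which these limits and (5) hold.

*Step 2: the operator.* The quantity $W_2(T_\#\mu,\nu)$ is jointly continuous in $T$, $\mu$ and $\nu$. Testing (5) with the projection of a population minimizer onto $B_{K_n}$ therefore gives $\limsup J(\hat T_n,\hat\pi_n)\le J^*$.

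Because their marginals converge, the $\hat\pi_n$ are relatively compact in $W_2$. Pass to a subsequence with limit $\pi\in\Pi(\mu,\nu)$. In the empirical version of (8), $M$ converges, $\Gamma$ converges in Hilbert–Schmidt norm, and $R^{\pm1}$ converge in operator norm. The bound just obtained forces $\pi$ to maximize $Q$ and the last term of (8) to tend to zero. Hence $\hat T_n\to T=\Gamma_\pi R^{-2}$ and $\pi=(\mathrm{id},S_T)_\#\mu$.

*Step 3: the map.* Given $\epsilon>0$, choose a bounded Lipschitz map $S$ with $\int\|S-S_T\|\,d\mu\le\epsilon$. Both $\hat S_n$ and $S\circ q_n$ are constant on cells, so Jensen's inequality gives
$$\int\min\{1,\|\hat S_n-S\circ q_n\|\}\,d\mu\le\Delta_n+\int\|y-S(q_n(x))\|\,d\hat\pi_n .$$
By (18), we may replace $S\circ q_n$ by $S$ on both sides at a cost of $o(1)$. The right side then converges to $\int\|S_T-S\|\,d\mu\le\epsilon$. Thus $\limsup\int\min\{1,\|\hat S_n-S_T\|\}\,d\mu\le2\epsilon$. ∎

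### Verification of the examples

**Proof of Proposition 1.** (i) The vector $(\xi_1,\dots,\xi_m)$ is centered and log-concave with identity covariance. By the slicing theorem of Klartag and Lehec (2025), its density is at most $L^m$ for a universal constant $L$. Its differential entropy is therefore at least $-m\log L$. By the chain rule, infinitely many $m$ satisfy
$$h(e_m)\ge h(\xi_m\mid\xi_1,\dots,\xi_{m-1})\ge-\log L-1 .$$
As $\mathbb Ee_m^2\le1$, the relative entropy of $e_m$ with respect to $N(0,1)$ is bounded along these $m$. By (7), $\mathbb P(|e_m|\le t)\le C/\log(1/t)$ for $0<t<1$. Given $A$ with $\mu(A)>0$, choose $t$ so that this bound is at most $\mu(A)/2$. Then $\mathbb E[\mathbf 1_A|e_m|]\ge t\mu(A)/2$ infinitely often.

(ii) We have $\mathbb E|X_t-X_u|^2\le C|t-u|$. Projecting onto step functions with $m$ equal pieces gives $\sum_{j>m}\lambda_j\le C/m$, so $\lambda_j=O(j^{-2})$.

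Divide $[0,1]$ into $N$ equal intervals. Let $\chi_i$ be the normalized Haar function on the $i$-th interval, and let $\Lambda_i(t)=\int_0^t\chi_i$. Then
$$G_i:=N\langle\chi_i,X\rangle=-N\int\Lambda_i\,dX,\qquad N^2\|\Lambda_i\|_2^2=\tfrac1{12}.$$
The drift part of $G_i$ is $O(N^{-1/2})$. Conditionally on the past of the interval, the martingale part is centered, with variance bounded below. Its fourth moment is bounded above by the Burkholder–Davis–Gundy inequality.

The Paley–Zygmund inequality therefore gives $c>0$ such that $\mathbb P(|G_i-z|\ge c\mid\text{past})\ge c$ for all large $N$, all $i$ and all real $z$. Hence $\mathbb E[e^{-(G_i-z)^2}\mid\text{past}]\le e^{-2\kappa}$ for a constant $\kappa>0$. Iterating over $i$ and using Bessel's inequality gives $\mathbb Ee^{-N^2\|X-x\|^2}\le e^{-2\kappa N}$ for every $x$. Thus
$$\sup_x\mathbb P(\|X-x\|^2\le\kappa/N)\le e^{-\kappa N},$$
which is (B.2) with $\alpha=2$.

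(iii) If $t$ is the interquartile range of $\xi_j$, then $\mathbb P(|\xi_j-\xi_j^*|\ge t)\ge1/8$, so $\beta_j\ge t/23$. For nondegenerate i.i.d. scores, $\beta_j$ is a positive constant.

Finally, a centered two-valued score with probabilities $p_j$ and $1-p_j$ has $\beta_j=2^{3/2}p_j(1-p_j)$. So (B.3) holds exactly when the product law has no atoms. A law with an atom cannot be mapped to an atomless target. ∎

## 7. Discussions and Future Work

With a fixed cost, a Monge map exists when the source avoids thin sets. With a learned operator, what matters is whether fresh variation keeps appearing in the source at the scale of its eigenvalues. Neither property implies the other, as the random sign series and Theorem 2 show.

| Work | Cost | Source | Target |
|---|---|---|---|
| Ambrosio et al. (2005) | fixed | Gaussian-regular, Hilbert space | bounded support |
| Dumont et al. (2025); Sebbouh et al. (2024) | learned | density on a compact Euclidean set | compact, of no larger dimension |
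| Dandapanthula et al. (2025) | learned | Gaussian, Hilbert space | Gaussian |
| This work | learned | (B.1), (B.2) or (B.3), possibly singular | any square-integrable law |

*Table 1: Settings in which the structure of optimal couplings is known.*

### 7.1 Related work

For the fixed quadratic cost, González-Sanz et al. (2023) construct monotone maps in Hilbert spaces for sources that charge no Lipschitz hypersurface. Yun and Zemel (2025) treat degenerate Gaussian pairs, and Choi et al. (2026) restore regularity by adding Gaussian noise. Ponnoprat and Imaizumi (2025) obtain estimation rates for maps that are assumed to be smooth.

The link between a learned linear cost and the GW problem, which underlies Lemma 1, is known (Alvarez-Melis et al., 2019; Vayer, 2020; Sebbouh et al., 2024). Houry et al. (2026) give a Hilbert–Schmidt version. Sturm (2012, Challenge 3.6) asked when optimal GW couplings are maps. In Euclidean space, Dumont et al. (2025) prove that some optimal coupling is a map for the inner product cost, and that some optimal coupling lies on two graphs for the squared distance cost. The recent preprint arXiv:2612.32627 shows that every optimal coupling is a map, for an absolutely continuous Euclidean source and a strict gap between the dimensions. Corollary 1 gives results in infinite dimensions without a density.

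Several of our tools are borrowed. Exchanging the destinations of two points and proving uniqueness by averaging are classical in optimal transport. Exchangeable pairs come from Stein (1986). Resampling through a Gaussian channel, with its variance and information bounds, follows El Alaoui and Montanari (2022). The maximal function estimate in Theorem 3 is a version of an inequality of Loeper (2006).

### 7.2 Future work

- Characterize all Monge sources. Theorem 3 shows that (B.1)–(B.3) are not necessary, since finitely many scores determine a shifted template.
- Find conditions under which $T$ is unique up to the linear symmetries of $\mu$ and can be estimated at an explicit rate. Theorem 4 would then transfer that rate to the population couplings of the estimated operator.
- Study the exchange in Lemma 2 as an algorithmic step. It updates the coupling and the operator together, so it may escape fixed points of alternating minimization.
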